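\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{booktabs}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Penalized Spline M-Estimators for Derivatives of Functional Location: Loss Smoothness and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalized spline M-estimators recover the location of discretely sampled functional data at the same rate for a broad class of convex losses. We ask whether the loss is equally immaterial for the derivatives of the location function, and find that it is not. For $n$ smooth curves with $m$ measurements each, a location function of Sobolev smoothness $r$ and a loss with linear tails, we show that the minimax squared error for the $\nu$th derivative is of order
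\[
(nm)^{-2(r-\nu)/(2r+1)}+n^{-(r-\nu)/(r-\gamma)},
\]
and that the differentiated penalized spline attains it. Here $\gamma\le\nu$ measures the $\LL^2$-smoothness of the score function, and we assume $r\ge 2\gamma$. This covers all $1\le\nu<r$ for quantiles ($\gamma=1/2$) and for the Huber loss ($\gamma=\min(\nu,3/2)$). For $r\ge2\nu$ and dense sampling, the parametric rate is attainable if and only if the score, averaged over the measurement noise, has a square-integrable $\nu$th derivative. In particular, the velocity of the median and the acceleration of the Huber location cannot be estimated at the parametric rate, even from completely observed straight lines.
\end{abstract}

\section{Introduction}

Much of functional data analysis concerns velocities and accelerations rather than the curves themselves \citep[see, e.g.][]{Ramsay:2005}. Suppose that independent and identically distributed (i.i.d.) curves $X_1,\ldots,X_n$ on $[0,1]$ are recorded as
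\begin{align}
\label{eq:model}
Y_{ij}=X_i(T_{ij})+\zeta_{ij}, \quad (j=1,\ldots,m_i;\ i=1,\ldots,n),
\end{align}
with random sampling points $T_{ij}$ and measurement errors $\zeta_{ij}$, which may vanish. A convex loss $\rho$ with score $\psi=\rho'$ defines a location function $\mu_0$ through the equation $\E[\psi(X_1(t)+\zeta_{11}-\mu_0(t))]=0$. Examples are the mean, the median and other quantile curves. We are interested in the derivative $\mu_0^{(\nu)}$, for instance the rate at which a centile of a growth chart rises.

The estimation of $\mu_0$ itself is well understood. Let $\mu_0$ have $r$ square-integrable derivatives and let $m$ be the harmonic mean of the $m_i$. \citet{Cai:2011} found the optimal squared error $n^{-1}+(nm)^{-2r/(2r+1)}$ for the mean, and \citet{Xiao:2020} showed that least-squares penalized splines attain it. The same rate was obtained for general convex losses by \citet{Kal:2023} with smoothing splines and by \citet{Kal:2025} with penalized splines; \citet{Kal:2026} treat multidimensional domains. In all of these results the loss leaves the rate unchanged.

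Less is known about derivatives. In ordinary nonparametric regression, it is rate-optimal to differentiate a penalized spline \citep{Antwi:2022}. For densely sampled smooth curves, derivatives of the mean can be estimated at the parametric rate \citep{Cao:2014,Berger:2025}. For general losses, the best bound that we know is that of \citet{Kal:2023}, who do not assume smooth curves. They multiply the bound for $\mu_0$ by $\lambda^{-\nu/r}$, where $\lambda$ is the penalty parameter, and the result is never of smaller order than $n^{-(r-\nu)/r}$, however dense the design. It is natural to ask whether smooth curves restore the parametric rate for robust estimators, as they do for the mean.

A simple example gives reason for doubt. Let the curves be straight lines with slope $0$ or $2$, with equal probabilities, and with intercepts uniform on a long interval. The population median then has slope $1$. For odd $n$, the pointwise sample median always follows one of the observed lines, so its slope is $0$ or $2$ almost everywhere. The loss has created roughness that is not present in the data.

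This paper determines the cost of that roughness. We attach to the loss an index $\gamma\in[1/2,\nu]$, which is the order of smoothness of $\psi$ in $\LL^2(\R)$, capped at $\nu$. For losses with linear tails and $r\ge2\gamma$, we prove that the minimax squared error for $\mu_0^{(\nu)}$ is of order
\begin{align}
\label{eq:rate}
R_n=(nm)^{-2(r-\nu)/(2r+1)}+n^{-(r-\nu)/(r-\gamma)},
\end{align}
and that the estimator of \citet{Kal:2025} attains it with either few or many knots. The earlier bound corresponds to $\gamma=0$. For the velocity of a cubic spline with the usual second-derivative penalty, it is $n^{-1/2}$ under dense sampling, whereas the optimal rates are $n^{-2/3}$ for the absolute loss and $n^{-1}$ for the Huber loss. We also give a necessary and sufficient condition for the parametric rate, which does not require the index to exist.

Two lines of work come closest to ours. \citet{Berger:2025} study derivatives of the mean in the supremum norm on a common grid. For rough curves they obtain nearly matching bounds of the same form as the second term of \eqref{eq:rate}, with the H\"older exponent of the curves in place of $\gamma$. In our case the curves are smooth and the exponent comes from the loss. Secondly, smoothing estimators with slower than parametric rates have been proposed for the first derivative of a quantile with respect to a simulation parameter \citep{Hong:2009,Liu:2009} and for the first derivative of the solution of a non-smooth moment equation \citep{Rothe:2020}. These papers analyse particular estimators under complete observation. We are not aware of earlier minimax results that relate the rate to the smoothness of the loss.

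Section~\ref{sec:2} introduces the estimators and our measure of smoothness. Section~\ref{sec:3} contains the upper bound, the lower bound and the resulting minimax theorem. Section~\ref{sec:4} compares the common losses and shows that the gap to least squares persists when $\mu_0$ is also the mean. We conclude in Section~\ref{sec:5}. The theorems are proved where they are stated, using three technical lemmas from the appendix.

\section{Robust Penalized Spline Estimators and the Smoothness of the Loss}
\label{sec:2}

Fix integers $1\le\nu<r<p$. We write $\|\cdot\|$ for the norm of $\LL^2([0,1])$ and $\W^k$ for the Sobolev space on $[0,1]$ with norm $\|f\|_{\W^k}^2=\|f\|^2+\|f^{(k)}\|^2$. Let $S_K^p$ be the space of splines of order $p$ on $[0,1]$ with $K$ simple interior knots. For $\lambda\ge0$, the estimator $\widehat\mu_n$ is any minimizer over $S_K^p$ of
\begin{align}
\label{eq:est}
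L_n(f)=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}\rho\left(Y_{ij}-f(T_{ij})\right)+\lambda\|f^{(r)}\|^2,
\end{align}
and we estimate $\mu_0^{(\nu)}$ by $\widehat\mu_n^{(\nu)}$. The $m_i$, the knots and $\lambda$ are deterministic, and $m=n/\sum_i m_i^{-1}$. We consider losses with a bounded score, normalized as follows.

\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\item \label{A1} The loss $\rho$ is convex, and its right derivative $\psi$ satisfies $-1\le\psi(-\infty)<0<\psi(\infty)\le1$.
\end{enumerate}
A minimizer exists, because $L_n(f)$ is a continuous and coercive function of the image of $f$ under the linear map $f\mapsto((f(T_{ij}))_{i,j},\lambda^{1/2}f^{(r)})$.

Let $Q$ be the law of the measurement errors. The loss enters our bounds through the \textit{effective score} $\phi$ and the Fourier transform $F$ of the measure $\mathrm{d}\phi$:
\begin{align}
\label{eq:phi}
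\phi(x)=\E[\psi(x+\zeta_{11})],\qquad F(\xi)=\int e^{\mathrm{i}\xi x}\dd\phi(x)=\E[e^{-\mathrm{i}\xi\zeta_{11}}]\int e^{\mathrm{i}\xi x}\dd\psi(x).
\end{align}
The function $\phi$ is nondecreasing and right-continuous, with $|\phi|\le1$ and $|F|\le2$. Put
\begin{align*}
\omega_k(h)^2=\int_\R\min(1,|h\xi|^{2k})\frac{|F(\xi)|^2}{\xi^2}\dd\xi,\qquad V(x)=\int_{-x}^x\xi^{2\nu-2}|F(\xi)|^2\dd\xi.
\end{align*}
Thus $\omega_k$ is the Fourier form of the $k$th modulus of smoothness of $\phi$ in $\LL^2(\R)$. By \eqref{eq:phi}, noise can only decrease it. We say that the loss has \textit{index} $\gamma$ if, in the absence of noise, $\omega_\nu(h)\asymp h^\gamma$ for $0<h\le1$.

\begin{prop}
\label{prop:1}
Under \ref{A1} the following statements hold.
\begin{enumerate}[label=\arabic*., ref=\arabic*]
\item \label{p1} We have $\omega_\nu(h)\le\omega_1(h)\le4h^{1/2}$ and $\int_\R|\phi(x+h)-\phi(x)|^2\dd x\le\omega_1(h)^2$. For $a\ge1$, we have $\omega_1(ah)\le a\,\omega_1(h)$.
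\item \label{p2} We have $4^{-\nu}V(2/h)\le h^{-2\nu}\omega_\nu(h)^2\le V(\infty)$. Moreover, $V(\infty)<\infty$ if and only if the distributional derivative $\phi^{(\nu)}$ belongs to $\LL^2(\R)$.
\item \label{p3} Suppose that $\omega_\nu(h)=O(h^\gamma)$ as $h\to0$. Then $\omega_1(h)^2$ is $O(h^2)$ if $\gamma>1$ and $O(h^{2\gamma}\log(1/h))$ if $\gamma\le1$.
\item \label{p4} If $\omega_\nu(h)\asymp h^\gamma$, then $1/2\le\gamma\le\nu$ and $V(x)\ge cx^{2(\nu-\gamma)}$ for some $c>0$ and all large $x$.
\end{enumerate}
\end{prop}

\begin{proof}
Parts \ref{p1} and \ref{p2} follow by comparing integrands, using $|F|\le2$, Plancherel's theorem and $|e^{\mathrm{i}h\xi}-1|\le2\min(1,|h\xi|)$. For the other parts, note that $\int_{|\xi|>x}|F(\xi)|^2\xi^{-2}\dd\xi\le\omega_\nu(1/x)^2\le Cx^{-2\gamma}$ for $x\ge1$. Splitting the range $1\le|\xi|\le1/h$ dyadically gives
\begin{align*}
\omega_1(h)^2\le Ch^2+Ch^2\sum_{j\ge0:\,2^j\le1/h}4^{j(1-\gamma)}+Ch^{2\gamma},
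\end{align*}
which is Part \ref{p3}. In Part \ref{p4}, the range of $\gamma$ follows from Parts \ref{p1} and \ref{p2} and $F(0)>0$. For $x\ge a\ge1$, splitting the integral at $|\xi|=x$ gives
\begin{align*}
c(a/x)^{2\gamma}\le\omega_\nu(a/x)^2\le(a/x)^{2\nu}V(x)+Cx^{-2\gamma},
\end{align*}
and it suffices to fix $a$ such that $ca^{2\gamma}\ge2C$.
\end{proof}

For the absolute and quantile losses, $\mathrm{d}\psi$ is a point mass, so $F$ is constant and $\gamma=1/2$. The Huber score $\psi(x)=\max(-1,\min(x/k,1))$ has $F(\xi)=2\sin(k\xi)/(k\xi)$, which gives $\gamma=1$ for $\nu=1$ and $\gamma=3/2$ for $\nu\ge2$. Any score with $\psi^{(\nu)}\in\LL^2(\R)$, such as $\psi=\tanh$, has $\gamma=\nu$.

\section{Asymptotic Theory}
\label{sec:3}

\subsection{Preliminaries}

Fix $M\ge2$. Unless we say otherwise, $c$ and $C$ denote positive constants that depend only on $M,\nu,r$ and $p$. We require quasi-uniform knots.

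\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\setcounter{enumi}{1}
\item \label{A2} The knots divide $[0,1]$ into intervals with lengths between $1/(MK)$ and $M/K$.
\end{enumerate}
As in \citet{Kal:2025}, we equip $S_K^p$ with the norm $\|f\|_{r,\lambda}^2=\|f\|^2+\lambda\|f^{(r)}\|^2$ and denote its reproducing kernel by $\mathcal R$. The two tuning parameters matter only through the bandwidth
\begin{align*}
h=\max(K^{-1},\lambda^{1/(2r)}).
\end{align*}
The next lemma collects the standard spline estimates that we need.

\begin{lemma}
\label{Lem:spline}
Let \ref{A2} hold and let $h\le1$.
\begin{enumerate}[label=\arabic*., ref=\arabic*]
\item \label{s1} Every $f\in S_K^p$ satisfies $h^{1/2}\|f\|_\infty+h^\nu\|f\|_{\W^\nu}\le C\|f\|_{r,\lambda}$. In particular, $\mathcal R(t,t)\le C/h$.
\item \label{s2} There is a bounded linear map $\Pi:\LL^2([0,1])\to S_K^p$ such that, for $k\in\{\nu,r\}$ and $g\in\W^k$,
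\begin{align*}
\|g-\Pi g\|+h^\nu\|(g-\Pi g)^{(\nu)}\|+h^r\|(\Pi g)^{(r)}\|\le Ch^k\|g^{(k)}\|.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
The Sobolev inequalities, rescaled to intervals of length comparable to $h$, give
\begin{align}
\label{eq:sob}
h^{1/2}\|g\|_\infty+h^\nu\|g^{(\nu)}\|\le C(\|g\|+h^r\|g^{(r)}\|),\quad g\in\W^r.
\end{align}
A polynomial $P$ of order $p$ satisfies the inverse inequality $\|P^{(l)}\|_{\LL^2(I)}\le C|I|^{-l}\|P\|_{\LL^2(I)}$ on any interval $I$. Hence $\|f^{(r)}\|\le CK^r\|f\|$ and $h^r\|f^{(r)}\|\le C\|f\|_{r,\lambda}$. Part \ref{s1} follows from \eqref{eq:sob} and the identity $\mathcal R(t,t)=\sup\{f(t)^2:\|f\|_{r,\lambda}\le1\}$.

For Part \ref{s2}, discard knots so that the remaining intervals have lengths between $h$ and $(M+2)h$. The splines on these knots form a subspace of $S_K^p$, and we let $\Pi$ be the orthogonal projection onto it. Jackson's inequality for splines \citep[Section 6.4]{Schumaker:2007} states that $\|g-\Pi g\|\le Ch^k\|g^{(k)}\|$. On each remaining interval $I$, a Taylor polynomial $P_I$ of $g$ of degree $k-1$ satisfies $\|g-P_I\|_{\LL^2(I)}\le Ch^k\|g^{(k)}\|_{\LL^2(I)}$. The inverse inequality for $\Pi g-P_I$ then gives $h^l\|(\Pi g)^{(l)}\|\le Ch^k\|g^{(k)}\|$ for $k\le l\le r$. This settles the case $k=\nu$. For $k=r$, the middle term is bounded by applying \eqref{eq:sob} to $g-\Pi g$.
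\end{proof}

The localization lemma of \citet{Kal:2025} places $\widehat\mu_n$ in a ball around a deterministic spline approximation of $\mu_0$. The radius of that ball cannot be of smaller order than $n^{-1/2}$, and differentiation inflates it by $h^{-\nu}$. We shall instead centre the ball at a random spline which already contains the smooth part of the fluctuation of order $n^{-1/2}$. This is permissible because the convexity argument is pathwise: for any $s\in S_K^p$ and $a>0$,
\begin{align}
\label{eq:loc}
\inf_{f\in S_K^p:\|f\|_{r,\lambda}=a}L_n(s+f)>L_n(s)\quad\Longrightarrow\quad\|\widehat\mu_n-s\|_{r,\lambda}<a\ \text{ for every minimizer }\widehat\mu_n.
\end{align}

\subsection{Main Results}

Write $U_i=X_i-\mu_0$ and $\Psi(t,u)=\E[\phi(U_1(t)+u)]$. We impose the following conditions on the data.

\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\setcounter{enumi}{2}
\item \label{A3} The $X_i$, the $T_{ij}$ and the $\zeta_{ij}$ form three independent i.i.d. families. The $T_{ij}$ have a density $q$ on $[0,1]$ with $1/M\le q\le M$.
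\item \label{A4} We have $\mu_0\in\W^r$ and $\|\mu_0^{(r)}\|\le M$. The paths of $U_1$ lie in $\mathcal C^\nu([0,1])$. With $N(t)=1+\max_{1\le k\le\nu}|U_1^{(k)}(t)|$, for every $t$ and every Borel set $B\subset\R$ of Lebesgue measure $|B|$,
\begin{align*}
\E\left[N(t)^{2\nu}\,1(U_1(t)\in B)\right]\le M|B|.
\end{align*}
\item \label{A5} There are functions $\delta\ge1/M$ and $b\ge0$ with $\|\delta\|_{\W^\nu}\le M$ and $\|b\|\le M$ such that, for all $t\in[0,1]$ and $-1/M\le u\le v\le1/M$,
\begin{align*}
\Psi(t,0)=0,\qquad\Psi(t,v)-\Psi(t,u)\ge(v-u)/M,\qquad|\Psi(t,u)-\delta(t)u|\le b(t)u^2.
\end{align*}
\end{enumerate}
We allow $b$ to be infinite on a null set. Let $\mathcal P(M)$ be the set of all models satisfying \ref{A3}--\ref{A5}, with arbitrary noise law, and let $\mathcal P_Q(M)$ be the subset with noise law $Q$.

Assumption \ref{A4} expresses the smoothness of the curves. It holds, for large $M$, if $U_1(t)$ has a uniformly bounded density and the first $\nu$ derivatives of $U_1$ are bounded. No moments of $U_1(t)$ or of the noise are needed. Assumption \ref{A5} is the usual identifiability condition for M-estimators, with a quantified remainder and a smooth slope $\delta$. For a symmetric loss and symmetric noise, both assumptions allow $U_1$ to be any centred Gaussian process with $\mathcal C^\nu$ paths and variance bounded away from zero. Indeed, given $U_1(t)$, the derivatives are then Gaussian with means linear in $U_1(t)$, and $\Psi(t,u)$ is a smooth function of $u$ and the variance of $U_1(t)$.

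Our first theorem covers every loss satisfying \ref{A1}, every noise law and both knot regimes. Set
\begin{align*}
w_n^2=\frac{\omega_1(n^{-1/2})^2}{n}+\frac1{n^2},\qquad\eta_n^2=h^{2r}+\frac1{nmh}+\frac{h^{2\nu}+\omega_\nu(h)^2}{n}+w_n^2.
\end{align*}

\begin{theorem}
\label{Thm:1}
Let \ref{A1} and \ref{A2} hold, and suppose that $h\to0$, $nh\ge1$ and $nmh^2\to\infty$. Then
\begin{align*}
\|\widehat\mu_n-\mu_0\|_{\W^\nu}^2=O_\PP(h^{-2\nu}\eta_n^2),
\end{align*}
uniformly over $\mathcal P(M)$, over the loss and over the choice of the minimizer.
\end{theorem}

\begin{proof}
Consider the linear term of the Bahadur expansion \citep{Bahadur:1966} of the pointwise M-estimator based on the complete curves,
\begin{align*}
G_n(t)=\frac1{n\delta(t)}\sum_{i=1}^n\phi(U_i(t)).
\end{align*}
This function need not be continuous. Lemma~\ref{Lem:split} provides a $\widetilde G_n\in\W^\nu$, depending only on $\mathcal X=(X_1,\ldots,X_n)$, with
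\begin{align}
\label{eq:split}
\E\left[\|G_n-\widetilde G_n\|^2+h^{2\nu}\|\widetilde G_n\|_{\W^\nu}^2\right]\le Cn^{-1}\{h^{2\nu}+\omega_\nu(h)^2\}.
\end{align}
Next, put $v_0=1/(2M)$ and
\begin{align*}
H_t(v)=-\frac1n\sum_{i=1}^n\phi(U_i(t)-G_n(t)-v),\qquad\mathcal E_t(v)=\int_0^vH_t(u)\dd u.
\end{align*}
Lemma~\ref{Lem:excess} provides a nonnegative process $Z$, depending only on $\mathcal X$, such that $\E\|Z\|^2\le Cw_n^2$ and, for almost every $t$ and all $v\in\R$,
\begin{align}
\label{eq:excess}
\tfrac12v_0\min(|v|,v_0)^2-Z(t)|v|\le\mathcal E_t(v)\le2Mv^2+Z(t)|v|.
\end{align}
Our random centre is $s_n=\Pi(\mu_0+\widetilde G_n)$. Write $e=s_n-\mu_0-G_n$ and
\begin{align*}
B_n^2=\|e\|^2+h^{2\nu}\|s_n-\mu_0\|_{\W^\nu}^2+h^{2r}\|s_n^{(r)}\|^2+\|Z\|^2.
\end{align*}
Apply Part \ref{s2} of Lemma~\ref{Lem:spline} to $\mu_0$ with $k=r$ and to $\widetilde G_n$ with $k=\nu$. Together with \eqref{eq:split}, this gives $\E[B_n^2]\le C\eta_n^2$.

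For $f\in S_K^p$, let $\ell_{ij}(f)=\rho(Y_{ij}-s_n(T_{ij})-f(T_{ij}))-\rho(Y_{ij}-s_n(T_{ij}))$. Then $L_n(s_n+f)-L_n(s_n)=I_1(f)+I_2(f)+I_3(f)$, where
\begin{align*}
I_1(f)&=\sum_{i,j}\frac{\E[\ell_{ij}(f)\mid\mathcal X]}{nm_i}=\int_0^1\{\mathcal E_t(e(t)+f(t))-\mathcal E_t(e(t))\}q(t)\dd t,\\
I_2(f)&=\sum_{i,j}\frac{\ell_{ij}(f)-\E[\ell_{ij}(f)\mid\mathcal X]}{nm_i},\\
I_3(f)&=\lambda\|s_n^{(r)}+f^{(r)}\|^2-\lambda\|s_n^{(r)}\|^2.
\end{align*}
The second expression for $I_1$ follows by writing $\ell_{ij}(f)$ as an integral of $\psi$ and using \ref{A3}.

Fix $D\ge1$ and let $\|f\|_{r,\lambda}=D\eta_n$. By Proposition~\ref{prop:1}, $\omega_\nu(h)^2\le16h$ and $w_n^2\le17n^{-3/2}$, so our limit assumptions give $\eta_n^2/h\to0$ uniformly. Lemma~\ref{Lem:spline} therefore yields $\|f\|_\infty\le v_0$ for all large $n$. This implies $|f|\le\min(|e+f|,v_0)+|e|$, and hence $\min(|e+f|,v_0)^2\ge f^2/2-e^2$. By \eqref{eq:excess} and Young's inequality,
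\begin{align*}
I_1(f)\ge\int_0^1\left\{\tfrac14v_0f^2-Ce^2-Z|f|-2Z|e|\right\}q\dd t\ge c\|f\|^2-CB_n^2.
\end{align*}
Moreover, $I_3(f)\ge\tfrac12\lambda\|f^{(r)}\|^2-2\lambda\|s_n^{(r)}\|^2$ and $\lambda\le h^{2r}$. Thus
\begin{align}
\label{eq:I13}
\inf_{\|f\|_{r,\lambda}=D\eta_n}\{I_1(f)+I_3(f)\}\ge cD^2\eta_n^2-CB_n^2.
\end{align}

Given $\mathcal X$, the summands of $I_2$ are independent, and $\ell_{ij}(f)$ is a $1$-Lipschitz function of $f(T_{ij})$ that vanishes at zero. Let $\varepsilon_{ij}$ be independent random signs. Symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.12]{Ledoux:1991}, followed by the reproducing property and $\mathcal R(t,t)\le C/h$, give
\begin{align}
\label{eq:I2}
\E\sup_{\|f\|_{r,\lambda}\le D\eta_n}|I_2(f)|\le4D\eta_n\,\E\bigg\|\sum_{i,j}\frac{\varepsilon_{ij}}{nm_i}\mathcal R(T_{ij},\cdot)\bigg\|_{r,\lambda}\le\frac{CD\eta_n}{(nmh)^{1/2}}\le CD\eta_n^2.
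\end{align}
By Markov's inequality, with probability at least $1-CD^{-1/2}$ we have both $B_n^2\le D\eta_n^2$ and $\sup|I_2|\le D^{3/2}\eta_n^2$. For large $D$, \eqref{eq:I13} and \eqref{eq:loc} then give $\|\widehat\mu_n-s_n\|_{r,\lambda}<D\eta_n$. On this event, Lemma~\ref{Lem:spline} yields $\|\widehat\mu_n-\mu_0\|_{\W^\nu}\le h^{-\nu}(CD\eta_n+B_n)\le CDh^{-\nu}\eta_n$.
\end{proof}

Where the earlier bound has the term $n^{-1}h^{-2\nu}$, Theorem~\ref{Thm:1} has $n^{-1}h^{-2\nu}\omega_\nu(h)^2$. By Proposition~\ref{prop:1}, this remains of order $n^{-1}$ as $h\to0$ exactly when $\phi^{(\nu)}\in\LL^2(\R)$. Our second theorem shows that no estimator avoids a term of this kind. It is non-asymptotic, and the estimator may use the complete curves in addition to the data \eqref{eq:model}.

\begin{theorem}
\label{Thm:2}
Let \ref{A1} hold and let $Q$ be such that $\mathrm{d}\phi$ is supported in $[-\kappa,\kappa]$. There are positive constants $M_0$, $V_0$ and $c$, depending only on $\kappa$, $\psi(\pm\infty)$, $r$ and $\nu$, with the following property. If $1\le x\le n^{1/2}$ and $V(x)\ge V_0$, then for every estimator $\widetilde g$ there is a model in $\mathcal P_Q(M_0)$ in which all curves are straight lines and
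\begin{align*}
\PP\left(\|\widetilde g-\mu_0^{(\nu)}\|^2\ge c\min\left\{x^{-2(r-\nu)},\frac{V(x)}n\right\}\right)\ge\frac18.
\end{align*}
\end{theorem}

\begin{proof}
In this proof and in Lemma~\ref{Lem:lower}, constants depend only on $\kappa$, $\psi(\pm\infty)$, $r$ and $\nu$. We mix sloping and horizontal lines and perturb the distribution of the latter. The mixture is chosen so that the \textit{inverse} of the location function is affine in the perturbation.

Extend one end of $[-\kappa-11,\kappa+11]$ to obtain an interval $J$ with $\int_J\phi=0$. This is possible with $|J|\le C$, because $\phi$ equals $\psi(-\infty)<0$ to the left of $-\kappa$ and $\psi(\infty)>0$ to the right of $\kappa$. If $A$ is uniform on $J$, then
\begin{align}
\label{eq:linear}
\E[\phi(A-u)]=-d_0u\quad\text{for }|u|\le10,\qquad d_0=\{\psi(\infty)-\psi(-\infty)\}/|J|.
\end{align}

Let $x_0\ge\pi$ be a large constant and $c_1>0$ a small one, and put $V_0=16x_0^{2\nu-1}$, so that $V(x)\ge2V(x_0)$. Averaging over $\beta\in[0,2\pi)$ shows that some set $\Xi=(\beta+2\pi\mathbb Z)\cap[x_0,x]$ satisfies
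\begin{align*}
\Sigma:=\sum_{\xi\in\Xi}\xi^{2\nu-2}|F(\xi)|^2\ge\frac{V(x)-V(x_0)}{4\pi}\ge\frac{V(x)}{8\pi}.
\end{align*}
Fix a smooth function $\chi$ that equals one on $[-\kappa-4,\kappa+4]$ and vanishes outside $[-\kappa-5,\kappa+5]$. For $\theta\in\{0,1\}^\Xi$, define
\begin{align*}
P_\theta(a)=\alpha\sum_{\xi\in\Xi}\theta_\xi\frac{\sin(\xi a)}\xi,\qquad\pi_\theta=(\chi P_\theta)',\qquad\alpha^2=c_1\min\left\{\frac1n,\frac{x^{-2(r-\nu)}}\Sigma\right\}.
\end{align*}
The set $\Xi$ has at most $x\le n^{1/2}$ elements, so $\|\pi_\theta\|_\infty\le C\alpha x\le Cc_1^{1/2}$. For small $c_1$, the function $|J|^{-1}+\pi_\theta$ is therefore a probability density on $J$ with values between $1/(2|J|)$ and $3/(2|J|)$. Let $A_\theta$ have this density. In model $\theta$ the design is uniform, the noise law is $Q$ and
\begin{align*}
X(t)=\begin{cases}A+12t-6&\text{with probability }1/2,\\A_\theta&\text{with probability }1/2.\end{cases}
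\end{align*}
For $|u|\le4$, integration by parts gives $\int\phi(a-u)\pi_\theta(a)\dd a=-\int P_\theta(u+y)\dd\phi(y)$. Combining this with \eqref{eq:linear}, we obtain for such $u$
\begin{align}
\label{eq:tau}
\E_\theta[\phi(X(t)-u)]=d_0\{6t-3-\tau_\theta(u)\},\qquad\tau_\theta(u)=u+\frac\alpha{2d_0}\sum_{\xi\in\Xi}\frac{\theta_\xi}\xi\operatorname{Im}\{e^{\mathrm{i}\xi u}F(\xi)\}.
\end{align}
Lemma~\ref{Lem:lower} shows that, for suitable $c_1$, $x_0$ and $M_0$, each model belongs to $\mathcal P_Q(M_0)$, its location function is $\mu_\theta(t)=\tau_\theta^{-1}(6t-3)$, and
\begin{align}
\label{eq:sep}
\|\mu_\theta^{(\nu)}-\mu_\vartheta^{(\nu)}\|^2\ge c\alpha^2d(\theta,\vartheta),\qquad d(\theta,\vartheta):=\sum_{\xi\in\Xi}\xi^{2\nu-2}|F(\xi)|^2\,1(\theta_\xi\ne\vartheta_\xi).
\end{align}

We finish with Assouad's argument \citep[Section 2.7]{Tsybakov:2009}. If $\theta$ and $\vartheta$ differ in one coordinate, then $\|\pi_\theta-\pi_\vartheta\|_\infty\le C\alpha$. The Kullback--Leibler divergence between the laws of the $n$ curves is then at most $Cn\alpha^2\le Cc_1$. The sampling points and the noise have the same law in all models, so for small $c_1$ the total variation distance between the laws of all observations is at most $1/2$.

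Let $\widehat\theta$ minimize $\|\widetilde g-\mu_\vartheta^{(\nu)}\|$ over $\vartheta$, and draw $\theta$ uniformly. Each coordinate of $\widehat\theta$ is wrong with probability at least $1/4$, so $\E[d(\widehat\theta,\theta)]\ge\Sigma/4$. Since $d\le\Sigma$, the event $d(\widehat\theta,\theta)\ge\Sigma/8$ has probability at least $1/8$, and the same is true under some fixed $\theta$. On this event, the triangle inequality and \eqref{eq:sep} give $4\|\widetilde g-\mu_\theta^{(\nu)}\|^2\ge c\alpha^2\Sigma/8$. As $\alpha^2\Sigma=c_1\min\{\Sigma/n,x^{-2(r-\nu)}\}$, the proof is complete.
\end{proof}

For the absolute loss without noise, $\tau_\theta'$ is an affine function of the density of $A_\theta$. Estimating the velocity of the median in this family therefore amounts to estimating a density with $r-1$ derivatives. This explains the exponent $2(r-1)/(2r-1)$ that \eqref{eq:rate} gives for $\nu=1$ and $\gamma=1/2$.

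We now combine the two bounds.

\begin{theorem}
\label{Thm:3}
Let \ref{A1} and \ref{A2} hold, let $\rho$ have linear tails, in the sense that $\mathrm{d}\psi$ has bounded support, and let $M$ be sufficiently large.
\begin{enumerate}[label=\arabic*., ref=\arabic*]
\item \label{t1} Suppose that the loss has index $\gamma$ and that $r\ge2\gamma$. If
\begin{align}
\label{eq:tuning}
h\asymp\max\left\{(nm)^{-1/(2r+1)},\ n^{-1/(2r-2\gamma)}\right\},
\end{align}
then $\|\widehat\mu_n-\mu_0\|_{\W^\nu}^2=O_\PP(R_n)$ uniformly over $\mathcal P(M)$, with $R_n$ as in \eqref{eq:rate}. Conversely, if $m_1=\ldots=m_n=m$, then for some $c>0$,
\begin{align*}
\liminf_{n\to\infty}\ \inf_{\widetilde g}\ \sup_{\mathcal P(M)}\PP\left(\|\widetilde g-\mu_0^{(\nu)}\|^2\ge cR_n\right)>0.
\end{align*}
\item \label{t2} Fix a noise law $Q$ with bounded support, on which $M$ may depend. Suppose that $r\ge2\nu$ and $m\ge n^{(2\nu+1)/(2r-2\nu)}$. An estimator with $\|\widetilde g-\mu_0^{(\nu)}\|^2=O_\PP(n^{-1})$ uniformly over $\mathcal P_Q(M)$ exists if and only if $\phi^{(\nu)}\in\LL^2(\R)$. In that case $\widehat\mu_n^{(\nu)}$ with $h\asymp n^{-1/(2r-2\nu)}$ is such an estimator.
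\end{enumerate}
\end{theorem}

\begin{proof}
Constants may now also depend on the loss and, in Part \ref{t2}, on $Q$. Since $r-\gamma\ge1$, the choice \eqref{eq:tuning} satisfies the conditions of Theorem~\ref{Thm:1}. Also, $h^{2(r-\nu)}\asymp R_n$, so for the upper bound it suffices to show that $\eta_n^2=O(h^{2r})$. We have $\omega_\nu(h)\le Ch^\gamma$ for every noise law, which settles all terms of $\eta_n^2$ except $w_n^2$. As $h^{2r}\ge cn^{-1-\gamma/(r-\gamma)}$, it remains to check that
\begin{align*}
\omega_1(n^{-1/2})^2+n^{-1}=O(n^{-\gamma/(r-\gamma)}).
\end{align*}
The term $n^{-1}$ satisfies this bound because $r\ge2\gamma$. If $\nu=1$, the first term is $O(n^{-\gamma})$, which suffices as $r-\gamma\ge1$. If $\nu\ge2$, we use Part \ref{p3} of Proposition~\ref{prop:1}. For $\gamma>1$ the first term is $O(n^{-1})$, and for $\gamma\le1$ it is $O(n^{-\gamma}\log n)$, which suffices because then $r-\gamma\ge2$.

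For the lower bound we treat the two terms of $R_n$ separately. If $\gamma<\nu$, apply Theorem~\ref{Thm:2} without noise and with $x=n^{1/(2r-2\gamma)}$. Part \ref{p4} of Proposition~\ref{prop:1} gives $V(x)\to\infty$ and $V(x)/n\ge cx^{-2(r-\nu)}=cn^{-(r-\nu)/(r-\gamma)}$, which is the second term.

The remaining bounds are classical. Take a uniform design and $U_i(t)=a+A_{i1}\cos t+A_{i2}\sin t$, where the $A_{ik}$ and $\zeta_{ij}$ are independent standard Gaussian variables and $a$ solves $\E[\psi(a+A_{11}+\zeta_{11})]=0$. Then $\Psi$ does not depend on $t$ and is smooth in $u$ with positive derivative, so \ref{A3}--\ref{A5} hold for large $M$ and every $\mu_0$ with $\|\mu_0^{(r)}\|\le M$. The hypotheses $\mu_0(t)=\pm n^{-1/2}\cos t$ have bounded Kullback--Leibler divergence. This gives the lower bound $n^{-1}$, which is the second term when $\gamma=\nu$. If the $U_i$ are revealed, the data reduce to a Gaussian regression problem with $nm$ independent observations. There the squared error for the $\nu$th derivative of a function with bounded $r$th derivative cannot be of smaller order in probability than $(nm)^{-2(r-\nu)/(2r+1)}$ \citep{Stone:1982}. This proves Part \ref{t1}.

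In Part \ref{t2}, if $\phi^{(\nu)}\in\LL^2(\R)$, then $\omega_\nu(h)\le Ch^\nu$ by Proposition~\ref{prop:1}, and the first paragraph applies with $\gamma=\nu$. Otherwise $V(x)\to\infty$, and Theorem~\ref{Thm:2} with $x=n^{1/(4r)}$ gives a lower bound whose product with $n$ tends to infinity.
\end{proof}

The upper bounds in Theorem~\ref{Thm:3} use neither the linear tails nor the bounded support of $Q$. The condition $r\ge2\gamma$ holds automatically for first derivatives, and for derivatives of every order under the absolute, quantile and Huber losses. Part \ref{t2} therefore settles the velocity problem for all losses with linear tails. For example, without noise, the truncated power score $\psi(x)=\sign(x)\min(|x|^{a-1},1)$, $1<a\le2$, permits the parametric rate exactly when $a>3/2$.

The bandwidth \eqref{eq:tuning} can be realized with many knots, by taking $\lambda\asymp h^{2r}$ and any $K\ge1/h$, or with few, by taking $K\asymp1/h$ and $0\le\lambda\le h^{2r}$. Either choice remains optimal for $\mu_0$ itself, since the proof of Theorem~\ref{Thm:1} gives
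\begin{align*}
\|\widehat\mu_n-\mu_0\|\le\|\widehat\mu_n-s_n\|+\|e\|+\|G_n\|=O_\PP(h^r+n^{-1/2}).
\end{align*}
The transition from sparse to dense sampling, however, moves. For $\mu_0$ it occurs at $m\asymp n^{1/(2r)}$, whereas the rate for $\mu_0^{(\nu)}$ keeps improving until $m$ reaches
\begin{align*}
m^*=n^{(2\gamma+1)/(2r-2\gamma)}.
\end{align*}

\section{Estimation Performance of the Common Loss Functions}
\label{sec:4}

Table~\ref{tab:1} lists the rates for a velocity and an acceleration. The Huber loss matches a smooth loss for the former, but not for the latter.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
& \multicolumn{3}{c}{Velocity: $\nu=1$, $r=2$} & \multicolumn{3}{c}{Acceleration: $\nu=2$, $r=4$}\\
Loss & $\gamma$ & Rate & $m^*$ & $\gamma$ & Rate & $m^*$\\
\toprule
Absolute or quantile & $1/2$ & $n^{-2/3}$ & $n^{2/3}$ & $1/2$ & $n^{-4/7}$ & $n^{2/7}$\\
Huber & $1$ & $n^{-1}$ & $n^{3/2}$ & $3/2$ & $n^{-4/5}$ & $n^{4/5}$\\
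Smooth score & $1$ & $n^{-1}$ & $n^{3/2}$ & $2$ & $n^{-1}$ & $n^{5/4}$\\
\bottomrule
\end{tabular}
\caption{Optimal squared errors for $m\ge m^*$. In all six cases the bound of \citet{Kal:2023} is at best $n^{-1/2}$.}
\label{tab:1}
\end{table}

Since the rate depends on $\phi$ rather than $\psi$, measurement noise can make the problem easier, although in asymmetric models it also changes the target $\mu_0$. For the absolute loss, $\mathrm{d}\phi$ is twice the law of $-\zeta_{11}$. Under bounded noise, the velocity of the median can thus be estimated at the parametric rate if and only if the noise has a square-integrable density.

Our bounds also describe the passage between these two situations. Let the noise be uniform on $[-\sigma,\sigma]$, where $\sigma$ is small and may depend on $n$. For $\nu=1$ we then have $V(x)\asymp\min(x,1/\sigma)$ and $\omega_1(h)^2\le C\min(h,h^2/\sigma)$. Apply Theorem~\ref{Thm:1} with the better of $h\asymp n^{-1/(2r-1)}$ and $h\asymp n^{-1/(2r-2)}$, and Theorem~\ref{Thm:2} with $x=n^{1/(2r-1)}$. For $m\ge n^{3/(2r-2)}$, they show that the minimax rate is
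\begin{align*}
\min\left\{n^{-2(r-1)/(2r-1)},\ (n\sigma)^{-1}\right\}.
\end{align*}
The choice of loss therefore matters most for accurately measured curves.

In the setting of \citet{Kal:2025}, the function $\mu_0$ is both the mean and the location defined by $\rho$, so that the loss is a matter of choice. The next result shows that a non-smooth loss then falls behind least squares by a power of $n$, however it is tuned.

\begin{prop}
\label{prop:2}
Let $\rho$ satisfy \ref{A1} and have linear tails and index $\gamma<\nu$. Let $r\ge2\nu$ and let $M$ be sufficiently large. For all large $n$ there is a family of noise-free models in $\mathcal P(M)$, with uniformly bounded curves and $\E[X_1(t)]=\mu_0(t)$, for which the following hold.
\begin{enumerate}[label=\arabic*., ref=\arabic*]
\item \label{q1} For any $m_i$, knots and $\lambda$, there is a model in the family under which, with probability at least $1/8$, some minimizer of \eqref{eq:est} satisfies $\|\widehat\mu_n-\mu_0\|_{\W^\nu}^2\ge cn^{-(r-\nu)/(r-\gamma)}$. Here $c>0$ depends only on $\rho$, $r$ and $\nu$.
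\item \label{q2} If \ref{A2} holds, $m\ge n^{(2\nu+1)/(2r-2\nu)}$ and $h\asymp n^{-1/(2r-2\nu)}$, then the least-squares penalized spline has squared $\W^\nu$-error $O_\PP(n^{-1})$ uniformly over the family.
\end{enumerate}
\end{prop}

\begin{proof}
We use the following fact twice. Suppose that two convex functions on $S_K^p$ differ by a constant on an open set $O$, and that the set of minimizers of the first is nonempty and contained in $O$. Then they have the same minimizers. Indeed, local minimizers are global, so the first set of minimizers is the intersection of the second with $O$. It is thus both closed and relatively open in the second, which is connected.

Start from the models in the proof of Theorem~\ref{Thm:2}, without noise and with $x=n^{1/(2r-2\gamma)}$. Let $E_\pm$ be the event that the line is sloping and $\pm A>\kappa+10$, and let $p_\pm\ge1/(2|J|)$ be its probability. Let $g_\theta=\mu_\theta-\E_\theta[X]$, choose a constant $C_0\ge\sup_\theta\|g_\theta\|_\infty$ and replace $X$ by
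\begin{align*}
X^*=X+1(E_+)\frac{C_0+g_\theta}{p_+}-1(E_-)\frac{C_0}{p_-}.
\end{align*}
Then $\E_\theta[X^*]=\mu_\theta$. We have only raised curves lying above $\kappa+4$ and lowered curves lying below $-\kappa-4$, while $\|\mu_\theta\|_\infty\le7/2$ by Lemma~\ref{Lem:lower}. Hence $\Psi(t,u)$ is unchanged for $|u|\le1/2$. The new curves are bounded in $\mathcal C^\nu$ and have bounded marginal densities, so the new models lie in $\mathcal P(M)$.

Because $\rho$ has linear tails, the modification changes $L_n$ only by a constant on $O=\{f:\|f\|_\infty<4\}$. Suppose that all minimizers for the new data have squared $\W^\nu$-error below $cn^{-(r-\nu)/(r-\gamma)}$. For large $n$ they lie in $O$, and so they are exactly the minimizers for the original data. Part \ref{q1} now follows from the proof of Theorem~\ref{Thm:2}, applied to the $\nu$th derivative of the minimizer of smallest $\LL^2$-norm for the original data.

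For Part \ref{q2}, let $C_1$ bound $|X^*-\mu_\theta|$. Choose a smooth loss with linear tails that satisfies \ref{A1} and equals a multiple of $x^2$ on $[-C_1-1,C_1+1]$. It has index $\nu$. Since $\mu_\theta$ is the mean, \ref{A5} holds for this loss with constant $\delta$ and $b=0$. By Theorem~\ref{Thm:3}, all of its minimizers have squared error $O_\PP(n^{-1})$. With probability tending to one they lie in $O=\{f:\|f-\mu_\theta\|_\infty<1\}$. On this set the objective function is a multiple of the least-squares objective function, with $\lambda$ rescaled by a constant, and so the two have the same minimizers.
\end{proof}

\section{Conclusion}
\label{sec:5}

The loss, which does not affect the standard rate for functional location, determines the optimal rate for its derivatives through the $\LL^2$-smoothness of the score. Penalized spline M-estimators attain this rate without modification. When a quantile curve is the object of interest, the slower rate cannot be avoided. When the errors are symmetric and a robust loss serves only as protection against outliers, a bounded smooth score is preferable to the absolute loss for velocities and to the Huber loss for accelerations.

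Some questions remain open. We have not determined the rate for $r<2\gamma$, which can only occur for $\nu\ge2$ and scores smoother than Huber's. The two terms of our lower bound come from different members of $\mathcal P(M)$, and we do not claim that the first term is sharp for every fixed noise law. Finally, our tuning is deterministic, and a data-driven choice of $\lambda$ that adapts to the noise level would be of practical value.

\section{Appendix: Technical Lemmas}

We keep the notation of the proofs of Theorems~\ref{Thm:1} and~\ref{Thm:2}. The first lemma uses the familiar splitting of a function into a smooth part and a small part \citep[Chapter 6]{DeVore:1993}. We apply it to the score rather than to the curves.

\begin{lemma}
\label{Lem:split}
Under \ref{A1} and \ref{A3}--\ref{A5}, for every $h\in(0,1]$ there is a $\widetilde G_n\in\W^\nu$, depending only on $\mathcal X$, such that \eqref{eq:split} holds.
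\end{lemma}

\begin{proof}
Fix an even Schwartz function $k_0$ whose Fourier transform takes values in $[0,1]$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\phi_h$ be the convolution of $\phi$ with $h^{-1}k_0(\cdot/h)$. It is smooth and $\|\phi_h\|_\infty\le C$. By Plancherel's theorem and Proposition~\ref{prop:1}, for $1\le k\le\nu$,
\begin{align*}
\int_\R|\phi-\phi_h|^2&\le\int_{|\xi|>1/h}|F(\xi)|^2\xi^{-2}\dd\xi\le\omega_\nu(h)^2,\\
\int_\R|\phi_h^{(k)}|^2&\le\int_{|\xi|\le2/h}\xi^{2k-2}|F(\xi)|^2\dd\xi\le8+V(2/h)\le C\{1+h^{-2\nu}\omega_\nu(h)^2\}.
\end{align*}
Define
\begin{align*}
\widetilde G_n(t)=\frac1{n\delta(t)}\sum_{i=1}^n\{\phi_h(U_i(t))-\E[\phi_h(U_1(t))]\}.
\end{align*}
Since $\E[\phi(U_1(t))]=0$, the process $\delta(G_n-\widetilde G_n)$ is the centred average of the $(\phi-\phi_h)\circ U_i$. By \ref{A4}, the density of $U_1(t)$ is at most $M$. Hence $\E\|G_n-\widetilde G_n\|^2\le M^3n^{-1}\omega_\nu(h)^2$.

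The chain rule gives $|(\phi_h\circ U_1)^{(\nu)}(t)|\le CN(t)^\nu\sum_{k=1}^\nu|\phi_h^{(k)}(U_1(t))|$. Therefore, again by \ref{A4},
\begin{align*}
\E\|\phi_h\circ U_1\|_{\W^\nu}^2\le C+C\sum_{k=1}^\nu\int_\R|\phi_h^{(k)}|^2\le C\{1+h^{-2\nu}\omega_\nu(h)^2\}.
\end{align*}
As $\delta\widetilde G_n$ is a centred average of i.i.d. elements of the Hilbert space $\W^\nu$, its expected squared norm is at most $n^{-1}$ times this bound. Finally, \ref{A5} implies $\|1/\delta\|_{\W^\nu}\le C$, and $\|fg\|_{\W^\nu}\le C\|f\|_{\W^\nu}\|g\|_{\W^\nu}$ for $\nu\ge1$. This proves \eqref{eq:split}.
\end{proof}

\begin{lemma}
\label{Lem:excess}
Under \ref{A1} and \ref{A3}--\ref{A5}, there is a nonnegative process $Z$, depending only on $\mathcal X$, such that $\E\|Z\|^2\le Cw_n^2$ and \eqref{eq:excess} holds.
\end{lemma}

\begin{proof}
Fix $t$ with $b(t)<\infty$, write $G=G_n(t)$, and let $\|\cdot\|_k$ denote the $\LL^k(\PP)$-norm. As $G$ is a centred average of bounded i.i.d. variables, $\|n^{1/2}G\|_{16}\le C$. Put
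\begin{align*}
\Delta(u)=\frac1n\sum_{i=1}^n\{\phi(U_i(t)+u)-\phi(U_i(t))\}-\Psi(t,u).
\end{align*}
By right-continuity in $u$, the suprema below reduce to countable ones and are jointly measurable in $t$ and $\mathcal X$.

The functions $\phi(\cdot+u)-\phi$, $|u|\le a$, are pointwise ordered. Their subgraphs are nested, so they form a VC-subgraph class whose uniform entropy integral is bounded by an absolute constant. An envelope is $\Gamma=\phi(\cdot+a)-\phi(\cdot-a)\le2$, and $\E[\Gamma(U_1(t))^2]\le4M\omega_1(a)^2$ by Proposition~\ref{prop:1}. The maximal inequality for such classes \citep[Theorem 2.14.1]{VdV:1996}, followed by Rosenthal's inequality for nonnegative variables, gives
\begin{align*}
\Big\|\sup_{|u|\le a}|\Delta(u)|\Big\|_{16}\le Cn^{-1/2}\bigg\|\frac1n\sum_{i=1}^n\Gamma(U_i(t))^2\bigg\|_8^{1/2}\le Cn^{-1/2}\{\omega_1(a)+n^{-1/2}\}.
\end{align*}
For $a=2^kn^{-1/2}$, $k\ge0$, the right side is at most $C2^kw_n$, by Proposition~\ref{prop:1}. Summing over dyadic ranges of $|u|$, we find that
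\begin{align*}
\Lambda=\sup_{u\in\R}\frac{|\Delta(u)|}{(1+n^{1/2}|u|)^{5/4}}\qquad\text{satisfies}\qquad\|\Lambda\|_{16}\le Cw_n\sum_{k\ge0}2^{-k/4}\le Cw_n.
\end{align*}

Let $\Omega_t=\{|G|\le v_0,\ 2n^{5/8}\Lambda\le v_0\}$. Since $w_n\le Cn^{-3/4}$, Markov's inequality for sixteenth moments gives $\PP(\Omega_t^c)\le Cn^{-2}$. Define
\begin{align*}
Z(t)=b(t)G^2+2\Lambda(1+n^{1/2}|G|)^{5/4}+2\cdot1(\Omega_t^c).
\end{align*}
By the Schwarz inequality, $\E[Z(t)^2]\le C\{b(t)^2n^{-2}+w_n^2\}$, and integration yields $\E\|Z\|^2\le Cw_n^2$.

To prove \eqref{eq:excess}, we use $n^{-1}\sum_i\phi(U_i(t))=\delta(t)G$ to write
\begin{align*}
H_t(v)=\{\Psi(t,-G)-\Psi(t,-G-v)\}-\{\Psi(t,-G)+\delta(t)G\}-\Delta(-G-v).
\end{align*}
Suppose that $\Omega_t$ occurs and $|v|\le v_0$. By \ref{A5}, the first term has the sign of $v$ and modulus at least $2v_0|v|$. Its modulus is at most $2M|v|$, because the density of $U_1(t)$ is at most $M$ and $\phi$ has total variation at most $2$. The second term has modulus at most $b(t)G^2$. For the third,
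\begin{align*}
|\Delta(-G-v)|\le2\Lambda(1+n^{1/2}|G|)^{5/4}+2\Lambda n^{5/8}|v|^{5/4}\le2\Lambda(1+n^{1/2}|G|)^{5/4}+v_0|v|.
\end{align*}
Altogether, for $|v|\le v_0$,
\begin{align}
\label{eq:H}
\sign(v)H_t(v)\ge v_0\min(|v|,v_0)-Z(t),\qquad|H_t(v)|\le3M|v|+Z(t).
\end{align}
Outside $\Omega_t$ these inequalities are trivial, as $|H_t|\le1$ and $Z(t)\ge2$. They extend to $|v|>v_0$, the first because $H_t$ is nondecreasing and the second because $|H_t(v)|\le1<2M|v|$. Integrating \eqref{eq:H} from $0$ to $v$ gives \eqref{eq:excess}.
\end{proof}

The last lemma relies on the inequalities of \citet{Ingham:1936}. If the real numbers $\xi_k$ are at least $2\pi$ apart and $I$ is an interval of length greater than one, then
\begin{align}
\label{eq:ingham}
\int_I\Big|\sum_ka_ke^{\mathrm{i}\xi_ku}\Big|^2\dd u\asymp\sum_k|a_k|^2,
\end{align}
with constants depending only on the length of $I$. As $x_0\ge\pi$, this applies to the frequencies $\Xi\cup(-\Xi)$.

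\begin{lemma}
\label{Lem:lower}
In the proof of Theorem~\ref{Thm:2}, let $c_1$ be sufficiently small and let $x_0$ and $M_0$ be sufficiently large. Then each model belongs to $\mathcal P_Q(M_0)$ and has location function $\mu_\theta(t)=\tau_\theta^{-1}(6t-3)$. Moreover, $\|\mu_\theta\|_\infty\le7/2$, $\|\mu_\theta\|_{\W^r}\le C$, and \eqref{eq:sep} holds.
\end{lemma}

\begin{proof}
The constants below do not depend on $x_0\ge\pi$, nor on $c_1$ once it is small. Let $\iota(u)=u$. By \eqref{eq:tau} and \eqref{eq:ingham}, for $0\le l\le r$,
\begin{align*}
\int_{-4}^4|(\tau_\theta-\iota)^{(l)}|^2\le C\alpha^2\sum_{\xi\in\Xi}\xi^{2r-2}|F(\xi)|^2\le C\alpha^2x^{2(r-\nu)}\Sigma\le Cc_1.
\end{align*}
By Sobolev embedding, the derivatives of $\tau_\theta$ of order less than $r$ are bounded on $[-4,4]$. Since $r\ge2$, for small $c_1$ we also have $|\tau_\theta-\iota|\le1/2$ and $|\tau_\theta'-1|\le1/2$ there. Thus $\mu_\theta$ is well defined, $4\le\mu_\theta'\le12$, and the range of $\mu_\theta$ contains $[-1,1]$ and is contained in $[-7/2,7/2]$. Repeated differentiation of $\mu_\theta'=6/\tau_\theta'(\mu_\theta)$ shows that the derivatives of $\mu_\theta$ of order less than $r$ are bounded and that $|\mu_\theta^{(r)}|\le C+C|\tau_\theta^{(r)}\circ\mu_\theta|$. Hence $\|\mu_\theta\|_{\W^r}\le C$.

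We shall use the following consequence of the chain rule and a change of variables. If $\varsigma$ is a convex combination of two of the $\mu_\theta$, then $4\le\varsigma'\le12$ and $\varsigma$ is bounded in $\mathcal C^\nu$, as is its inverse. Therefore, for every $g$ in the Sobolev space of order $\nu$ on the range of $\varsigma$,
\begin{align}
\label{eq:comp}
\|g\circ\varsigma\|_{\W^\nu}\asymp\|g\|_{\W^\nu(\varsigma([0,1]))}.
\end{align}

We first verify the assumptions. Condition \ref{A3} is immediate. Condition \ref{A4} holds because $X-\mu_\theta$ has bounded derivatives up to order $\nu$ and bounded marginal densities. By \eqref{eq:tau}, for $|u|\le1/2$,
\begin{align*}
\Psi(t,u)=d_0\{\tau_\theta(\mu_\theta(t))-\tau_\theta(\mu_\theta(t)-u)\}.
\end{align*}
This vanishes at $u=0$ and has slope at least $d_0/2$ in $u$, so $\mu_\theta$ is the location function. The function $\delta=d_0\,\tau_\theta'\circ\mu_\theta\ge d_0/2$ is bounded in $\W^\nu$, by \eqref{eq:comp} and $\nu\le r-1$. Taylor's formula gives
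\begin{align*}
|\Psi(t,u)-\delta(t)u|\le d_0|u|\int_{\mu_\theta(t)-|u|}^{\mu_\theta(t)+|u|}|\tau_\theta''|\le2d_0u^2\,\mathcal M(\mu_\theta(t)),
\end{align*}
where $\mathcal M$ is the Hardy--Littlewood maximal function of $\tau_\theta''1_{[-4,4]}$. The maximal operator is bounded on $\LL^2(\R)$, so $b=2d_0\,\mathcal M\circ\mu_\theta$ satisfies $\|b\|\le C$. Thus \ref{A5} holds.

It remains to prove \eqref{eq:sep}. Since $\tau_\theta\circ\mu_\theta=\tau_\vartheta\circ\mu_\vartheta$, we have
\begin{align*}
(\tau_\theta-\tau_\vartheta)\circ\mu_\theta=(\mu_\vartheta-\mu_\theta)\,\Theta,\qquad\Theta=\int_0^1\tau_\vartheta'\circ\{z\mu_\vartheta+(1-z)\mu_\theta\}\dd z.
\end{align*}
Here $\Theta\ge1/2$, which gives $\|\mu_\theta-\mu_\vartheta\|\le C\|\tau_\theta-\tau_\vartheta\|_{\LL^2([-4,4])}$. Moreover, $\|\Theta\|_{\W^\nu}\le C$ by \eqref{eq:comp}. Using \eqref{eq:comp} once more, together with the product inequality in $\W^\nu$, we obtain
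\begin{align*}
\|(\tau_\theta-\tau_\vartheta)^{(\nu)}\|_{\LL^2([-1,1])}\le C\|\mu_\theta-\mu_\vartheta\|_{\W^\nu}\le C\|\mu_\theta^{(\nu)}-\mu_\vartheta^{(\nu)}\|+C\|\tau_\theta-\tau_\vartheta\|_{\LL^2([-4,4])}.
\end{align*}
By \eqref{eq:ingham}, the left side is at least $c\alpha\,d(\theta,\vartheta)^{1/2}$. As all frequencies in $\Xi$ are at least $x_0$, the last term is at most $Cx_0^{-\nu}\alpha\,d(\theta,\vartheta)^{1/2}$. For large $x_0$ it can be absorbed into the left side, and \eqref{eq:sep} follows.
\end{proof}

\end{document}
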